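# How often must an iterative learner see its data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Grieser showed that unlimited repetition of labelled data removes the handicap of an iterative learner. We determine, for every binary concept class, how much repetition is needed when memory is measured in bits. A learner receives a realizable data set in $k$ epochs and must then classify it without error. The learner may be randomized, is told when an epoch ends, may output any hypothesis, and is not restricted computationally.

On domains and inputs of size at most $n$, memory $n^{o(1)}$ suffices if and only if the class does not contain arbitrarily wide *alternating trees* of depth $k+1$. Otherwise $\Omega(n^{1/(k+1)})$ bits are necessary. If all epochs are the same sequence, the same holds with $2k$ in place of $k+1$. No assumption is made on the class; in particular, its Littlestone dimension may be infinite. The upper bounds are nonconstructive. They rest on a one-pass sketch that may discard almost everything it has read.

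## 1 Introduction

An iterative learner computes its next state from its current state and one example. The model goes back to Wiehagen [14]. The effect of this restriction has been studied for identification in the limit (cf., e.g., Case *et al.* [3]) and, more recently, for language generation (cf. Kleinberg *et al.* [8]).

Lange and Grieser [9] observed that an iterative learner may fail because a relevant example arrives at the wrong moment and never returns. They proved that every indexable class is iteratively learnable from *fat* informants, in which each example occurs infinitely often. For arbitrary informants this is false. Thus repetition can replace memory. Their learner works by enumeration, however, and may need a new round of the data for every hypothesis it rejects.

We ask which classes can be learned with little memory when the data are shown only $k$ times. A complete showing is called an *epoch*. As in an informant, the order within an epoch is arbitrary, and examples may be repeated.

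Earlier work gives general upper bounds and treats particular classes. Boosting trades rounds against communication or memory for every class of finite VC dimension (cf. Balcan *et al.* [1], Chen *et al.* [4]). For a fixed number of rounds, these bounds are polynomial in the inverse error. Kane *et al.* [7] proved a corresponding lower bound for half-planes. Chen *et al.* [4] constructed classes that are hard for one-pass learners, and others that are hard for proper multi-pass learners. On the positive side, Helmbold *et al.* [6] gave space-efficient algorithms for nested differences of intersection-closed classes. These results do not decide, for a given class and a given $k$, whether polynomial memory can be avoided.

We show that there is only one obstruction. Take a wide rooted tree, and attach a point and a concept to every leaf. Suppose the value of a concept at a point is the parity of the depth at which their two leaves separate. Each concept then consists of a default, exceptions to the default, exceptions to the exceptions, and so on. Let $\mathrm{alt}(\mathcal C)$ be the largest depth at which $\mathcal C$ contains this pattern, or its complement, with arbitrarily large width.

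In the model described in the abstract, the least number of epochs that permits subpolynomial memory is exactly

- $\max\{\mathrm{alt}(\mathcal C),1\}$, if the order may change between epochs, and
- $\lfloor \mathrm{alt}(\mathcal C)/2\rfloor+1$, if the same sequence is repeated

(cf. Theorem 9). For instance, unions of $q$ intervals need exactly $q$ epochs in the first case. There is also a version for individual finite classes with at most $n$ points and $n$ concepts: polynomial memory is necessary precisely when a tree of polynomial width is present (cf. Corollary 10).

The main work lies in the upper bound. Already for thresholds, every new example may carry information that the earlier ones did not. The learner must therefore decide what to forget, and it knows nothing about the class except that one pattern is absent. We construct a sketch that answers questions of the form "could this example have been shown at this time?" and never denies a true statement. If the sketch often accepts a misleading sequence of alternating labels for a point, then resampling its runs produces an alternating tree.

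Several tools are standard. We use the minimax principle (Yao [15]), the reduction of random bits by sampling (Newman [11]), and hierarchical merging of summaries (Bentley and Saxe [2]). The entropy counting is in the spirit of Tao [13]. The lower bounds use round elimination (cf. Miltersen *et al.* [10], Guha and McGregor [5]). Their idea of hiding the relevant block among decoys also underlies the lower bounds in [4,7].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *concept class* over a set $\mathcal X$ is a nonempty set $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. An *example* is a pair $(x,y)\in\mathcal X\times\{0,1\}$. A concept $c$ *violates* it if $c(x)\ne y$.

All probability spaces are finite. A random variable *determines* another if the latter is a function of it. Distances between distributions are total variation distances. We use the chain rule for mutual information. We also use Pinsker's inequality: if two variables have mutual information at most $a$ bits, their joint law is within $\sqrt{a/2}$ of the product of its marginals.

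### 2.1 Learning from repeated data

**Definition 1.** *A data set is a finite set $D$ of examples such that some $t\in\mathcal C$, called a target, violates none of them. An epoch is a finite sequence whose set of terms is $D$. A $k$-fold presentation of $D$ is a sequence of $k$ epochs. It is cyclic if these epochs are identical sequences. Its length is the total number of terms.*

**Definition 2.** *A learner with $s$ bits has at most $2^s$ states, one of which is initial. After each example and at the end of each epoch, it moves to a random new state, whose law depends only on the old state and on what it has just read. Every state names a hypothesis $\mathcal X\to\{0,1\}$. The learner fits $D$ from a presentation if its hypothesis after the last epoch violates no example of $D$.*

The presentation is fixed before the learner's coins are tossed. Transitions and hypotheses may depend on $\mathcal C$ in any way. This differs from the setting of [9], where learners are computable and deterministic, and memory is limited by the requirement of convergence.

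Since bits cannot describe the points of an infinite domain, we pass to finite subdomains.

**Definition 3.** *$\mathrm{mem}_k(\mathcal C,n)$ is the least integer $s\ge0$ with the following property. For every $Y\subseteq\mathcal X$ with $|Y|\le n$, some learner with $s$ bits fits every data set over $Y$, from every $k$-fold presentation of length at most $n$, with probability at least $2/3$. Allowing only cyclic presentations defines $\mathrm{mem}^{\mathrm{cyc}}_k(\mathcal C,n)$.*

### 2.2 Alternating trees

For words $v,w$, let $\mathrm{lcp}(v,w)$ be the length of their longest common prefix.

**Definition 4.** *An alternating tree in $\mathcal C$ of depth $r$, width $b$ and root label $y$ consists of points $x_v\in\mathcal X$ and concepts $c_v\in\mathcal C$, for $v\in[b]^r$, such that*

$$c_v(x_w)\equiv y+\mathrm{lcp}(v,w)\pmod 2\qquad\text{for all }v,w\in[b]^r .$$

*$\mathrm{alt}(\mathcal C)$ is the supremum of all $r\ge0$ for which $\mathcal C$ has alternating trees of depth $r$ and every width.*

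A tree of depth 1 is an identity matrix or its complement. Every tree contains trees of all smaller depths and widths.

## 3 Learning in the absence of wide trees

**Theorem 1.** *For all $k\ge1$ and $\varepsilon>0$ there is a $\nu>0$ such that the following holds for all sufficiently large $n$ and all classes with $|\mathcal X|,|\mathcal C|\le n$.*

(a) *If $\mathcal C$ has no alternating tree of depth $k+1$ and width $\lceil n^\nu\rceil$, then some learner with $n^\varepsilon$ bits fits every data set, from every $k$-fold presentation of length at most $n$, with probability at least $1-1/n$.*

(b) *If $\mathcal C$ has no alternating tree of depth $2k$ and width $\lceil n^\nu\rceil$, the same conclusion holds for cyclic presentations.*

Throughout this section $|\mathcal X|,|\mathcal C|\le n$. The meaning of "large $n$" never depends on the class or on a distribution.

### 3.1 From sketches to learners

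A *stream* is a word $e_1\cdots e_n$ whose letters are examples or blanks. It is *consistent* with $t$ if $t$ violates none of its examples. A *claim* is a pair $(f,u)$ of an example and a time $u\in[n]$. It is *true* if $f=e_u$.

A *sketch* with $s$ bits is a deterministic device with at most $2^s$ states that reads a stream once. Its transitions may depend on the time. Each final state *admits* a set of claims. We require that, on every stream, the final state admits all true claims.

An *$r$-alternation* for a point $x$ is a sequence of claims

$$((x,y_1),\tau_1),\dots,((x,y_r),\tau_r)\quad\text{with }\tau_1\le\dots\le\tau_r\text{ and }y_{i+1}=1-y_i .$$

It is *admitted* if all its claims are. It is *misleading* for $t$ if $y_r\ne t(x)$.

**Proposition 2.** *For all $r\ge1$ and $\varepsilon>0$ there is a $\nu>0$ such that the following holds for large $n$. Suppose $\mathcal C$ has no alternating tree of depth $r$ and width $\lceil n^\nu\rceil$. Let a target, a stream consistent with it, and an $r$-alternation misleading for it be jointly distributed in any way. Then some sketch with $n^\varepsilon$ bits admits the alternation with probability at most $1/2$.*

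We first deduce the theorem.

*Proof of Theorem 1.* Let $r=k+1$ in (a) and $r=2k$ in (b), and apply Proposition 2 with $\varepsilon/2$. Consider the finite game in which one player chooses a sketch with $n^{\varepsilon/2}$ bits. The other chooses a target, a consistent stream and a misleading alternation. By the minimax theorem, some distribution on sketches rejects each such choice with probability at least $1/2$.

There are at most $(2n+1)^n n^{r+2}$ such choices. Hence, by Hoeffding's inequality, there is a list of $n^2$ sketches of which at least a third reject each choice.

The learner draws $\lceil3(r+2)\ln n\rceil$ sketches independently from this list and runs them on the presentation, padded with blanks. It also stores their indices, the time, and the ends of the epochs. This takes at most $n^\varepsilon$ bits. Call a claim admitted if all these sketches admit it.

Fix a target and a presentation. There are at most $n^{r+1}$ misleading alternations, and each is admitted with probability at most $n^{-r-2}$. So, with probability at least $1-1/n$, none is admitted. Assume this, and let $x$ be a point of the data set. If some $r$-alternation for $x$ is admitted, the hypothesis uses its last label, which is correct. Otherwise we proceed as follows.

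In (a), call $y$ *recurrent* if every epoch contains a time at which $(x,y)$ is admitted. The true label is recurrent. If both labels were recurrent, the first epoch would supply a 2-alternation and every later epoch would extend it by one claim. This would give an admitted $(k+1)$-alternation. So the hypothesis can use the unique recurrent label.

In (b), call $y$ recurrent if $(x,y)$ is admitted at the same position of every epoch. Again the true label is recurrent. Two recurrent labels would give an admitted $2k$-alternation. ∎

### 3.2 Two probabilistic lemmas

The first lemma says that the conditional probability of the true value of a variable rarely grows by a large factor.

**Lemma 3.** *Let $Z$ take at most $N$ values, and let each of $F_1,\dots,F_q$ determine its predecessor in $F_0,\dots,F_q$. Let $p_j$ be $\Pr(Z=z\mid F_j)$, evaluated at $z=Z$. For $m\ge3$, the expected number of $j$ with $p_j>m\,p_{j-1}$ is at most $\ln N/(\ln m-1)$.*

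*Proof.* Put $\rho_j=p_j/p_{j-1}$. Summing over the values of $Z$ given $F_j$ shows that $\mathbb E[1/\rho_j]\le1$. Moreover, $\sum_j\mathbb E\ln\rho_j$ is a difference of two conditional entropies of $Z$, so it is at most $\ln N$. Thus

$$\sum_j\mathbb E\,[\ln\rho_j-1+1/\rho_j]\le\ln N .$$

The expression in brackets is nonnegative, and it exceeds $\ln m-1$ when $\rho_j>m$. ∎

Now consider a probability space carrying a concept $t$, an example $f$, an event $E$ and a variable $H$. Draw a value of $H$, and then draw two outcomes independently given this value. Say that they *conflict* if the concept $t$ of the second violates the example $f$ of the first. Define

$$\mathrm{conf}(E,f\mid H)=\Pr(\text{both outcomes lie in }E\text{ and they conflict}).$$

Shrinking $E$ cannot increase this quantity.

**Lemma 4.** *Let $\mathrm{conf}(E,f\mid H)\le\eta$.*

(a) *Suppose that, for each value of $H$, the variable $H'$ takes at most $B$ values on $E$. Then $\mathrm{conf}(E,f\mid(H,H'))\le\sqrt{B\eta}$.*

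(b) *Under the law $\Pr(\cdot\mid E)$, two outcomes that are independent given $H$ conflict with probability at most $\sqrt\eta/\Pr(E)$.*

*Proof.* For (a), condition on a value of $H$. Let $q_w$ be the probability that $H'=w$. Let $a_w\le q_w^2$ be the probability that two independent outcomes lie in $E$, both have $H'=w$, and conflict. At most $B$ of the $a_w$ are nonzero. The contribution to the new quantity is

$$\sum_w a_w/q_w\le\sum_w\sqrt{a_w}\le\Big(B\sum_w a_w\Big)^{1/2}.$$

Now average over $H$ and use concavity.

For (b), let $q=\Pr(E\mid H)$. Let $a\le q^2$ be the probability, given $H$, that both outcomes lie in $E$ and conflict. The probability in question is $\mathbb E[a/q]/\Pr(E)\le\mathbb E[\sqrt a]/\Pr(E)\le\sqrt\eta/\Pr(E)$. ∎

### 3.3 A sketch for one claim

The next lemma is the core of the proof. For later use, the sketch reads a *note* $d_u\in\{0,1\}^s$ along with each letter $e_u$. It *retains* this note if the pair $(u,d_u)$ is stored in its final state.

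**Lemma 5.** *For every $\varepsilon>0$ there are $L\in\mathbb N$ and $\nu>0$ such that, for large $n$, there are maps $T_1,\dots,T_L:[n]\to[n]$ with $T_\ell(u)\ge u$ and the following property.*

*Let $s\ge1$. Let a target $t$, a consistent stream, notes, and a claim $(f,\tau)$ be jointly distributed. Then there are a sketch with $n^\varepsilon s$ bits, events $E_1,\dots,E_L$ and variables $R_1,\dots,R_L$ such that:*

(a) *The probability that $(f,\tau)$ is admitted and no $E_\ell$ occurs is at most $\varepsilon$.*

(b) *$\mathrm{conf}(E_\ell,f\mid R_\ell)\le n^{-\nu}$ for every $\ell$.*

(c) *$R_\ell$ determines $u=T_\ell(\tau)$ and $d_u$. On $E_\ell$, this note is retained, and $R_\ell$ lies in a set of at most $n^\varepsilon$ values determined by the final state.*

The sketch does not see $t$, $f$ or $\tau$, but their distribution is built into its transitions. It discards the details of a stretch of the stream only when $\tau$ is unlikely to lie there. Since few stretches can reveal much about the target, an unlikely stretch usually reveals little about the target of an independent outcome. A short list of examples then suffices to make conflicts rare.

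*Proof.* Put

$$Q=\lceil9/\varepsilon\rceil,\qquad \Delta=\lceil2Q^2/\varepsilon\rceil,\qquad K=\Delta Q,\qquad L=KQ+1,$$

$$M=\lceil n^{1/(KQ)}\rceil,\qquad m=M^K,\qquad\theta=M^{-1/Q}.$$

Implied constants depend only on $\varepsilon$. We have $n^{1/Q}\le m=O(n^{1/Q})$. For large $n$ and $N\le2n$, the bound in Lemma 3 is therefore at most $2Q$.

*Blocks.* The interval $[n]$ is the block of depth 0. Split each block of depth less than $KQ$ into at most $M$ consecutive nonempty intervals, its *children*, so that all blocks of depth $KQ$ are singletons. Write $\mathrm{end}(J)$ for the last time in a block $J$.

A block is *main* if $K$ divides its depth. Let $S$ be a main block of depth less than $KQ$. Its *parts* are its descendants 1 to $K$ levels below it. Its *windows* are those exactly $K$ levels below it. There are at most $2m$ parts and $m$ windows, and every window is main.

*Diaries.* While reading $S$, the sketch keeps a *diary* of $S$, initially empty. Whenever a part $J$ of $S$ ends, it appends the note $d_{\mathrm{end}(J)}$ and a *list* of examples from $J$. Let $G_S(u)$ be the diary after time $u$. It determines the diary at all earlier times.

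The list of a part $J$ with parent $I$ is formed as follows. Let $\lambda_J$ be the conditional law of $t$, given that $\tau\in I$ and given the diary just before $J$ begins. If this condition has probability zero, use the zero measure. Start with the empty list, and append an incoming example $e$ whenever

$$\lambda_J\{c: c\text{ violates }e\text{ but no example on the list}\}>m^{-4}.\tag{1}$$

These definitions proceed by induction on time. Each list has at most $m^4$ terms.

Let $A_J$ be the set of examples for which (1) fails with the completed list. It is determined by $G_S(\mathrm{end}(J))$ and contains every example read during $J$.

*Forgetting.* Call $J$ *unlikely* if

$$\Pr\big(\tau\in J\ \big|\ \tau\in I,\ G_S(\mathrm{end}(I))\big)\le\theta,$$

or if the condition has probability zero. A window of $S$ is *kept* if at most $\Delta$ of the $K$ parts containing it are unlikely.

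The *summary* of a block $\{u\}$ of depth $KQ$ is $(u,e_u,d_u)$. The summary of any other main block consists of its diary and the summaries of its kept windows. The final state is the summary of $[n]$. Call a main block *present* if its summary occurs in the final state.

The sketch admits $(e,u)$ if two conditions hold. First, $e\in A_J$ for every part $J\ni u$ of every present block. Second, $e=e_u$ if the block $\{u\}$ of depth $KQ$ is present. All true claims are admitted.

Claim 1. *The sketch needs at most $n^\varepsilon s$ bits.*

A block has at most $1/\theta$ children that are not unlikely. Hence a main block keeps at most

$$2^KM^\Delta\theta^{-K}=2^Km^{2/Q}$$

windows. A summary thus involves $O(m^2)$ main blocks, and each diary takes $O(m^5s\log n)$ bits. For each of the $Q$ main blocks currently being read, the sketch holds a diary, $K$ unfinished lists and at most $m$ summaries. The total is $O(m^8s\log n)\le n^\varepsilon s$. This proves Claim 1.

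Next we define the events and variables. Let $J_\ell$ be the block of depth $\ell$ containing $\tau$. For $1\le\ell\le KQ$, let $S$ be the main block of which $J_\ell$ is a part, and let $W$ be the window of $S$ containing $\tau$. Put

$$T_\ell(\tau)=\mathrm{end}(J_{\ell-1}),\qquad R_\ell=\big(J_{\ell-1},\,G_S(\mathrm{end}(J_{\ell-1}))\big).$$

Say that $f$ *jumps at level $\ell$* if, at the actual value of $f$,

$$\Pr\big(f\mid W,G_S(\mathrm{end}(J_{\ell-1}))\big)>m\Pr\big(f\mid W,G_S(\mathrm{end}(J_\ell))\big).$$

Let $E_\ell$ be the event that $S$ is present, $J_\ell$ is unlikely, $f\in A_{J_\ell}$, and $f$ does not jump at level $\ell$.

Finally, put $T_L(\tau)=\tau$ and $R_L=(\tau,e_\tau,d_\tau)$. Let $E_L$ be the event that $J_{KQ}$ is present and $f=e_\tau$. Property (c) holds because the present blocks have $O(m^3)$ parts altogether.

Claim 2. *Property* (a) *holds.*

Fix one of the $Q$ possible depths of $S$. As $\ell$ decreases from the depth of $W$ to that of $S$, each variable $(W,G_S(\mathrm{end}(J_\ell)))$ determines the previous one. By Lemma 3 and Markov's inequality, $f$ jumps at more than $\Delta$ of these $K$ levels with probability at most $2Q/\Delta$. So, except with probability $2Q^2/\Delta\le\varepsilon$, this happens for none of the $Q$ depths.

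Suppose it does not happen and $(f,\tau)$ is admitted. If $J_{KQ}$ is present, then $E_L$ occurs. Otherwise some present block $S$ does not keep its window containing $\tau$. Then more than $\Delta$ of its parts $J_\ell$ are unlikely, and at one of these levels $f$ does not jump. Admission gives $f\in A_{J_\ell}$, so $E_\ell$ occurs. This proves Claim 2.

Claim 3. *$\mathrm{conf}(E_\ell,f\mid R_\ell)\le2Q\theta+1/m$ for every $\ell$.*

For $\ell=L$ the left side is zero, since both targets are consistent with $e_\tau$.

For $\ell<L$, fix $I=J_{\ell-1}$ and work under the law conditioned on $\tau\in I$. Let $I_1,\dots,I_q$ be the children of $I$. Let $G_0$ be the diary just before $I$, let $G_j$ be the diary at the end of $I_j$, and put $G=G_q$. Thus $\lambda_{I_j}$ is the law of $t$ given $G_{j-1}$. Say that a concept $c$ *jumps in $I_j$* if

$$\Pr(t=c\mid G_j)>m\,\lambda_{I_j}(c).$$

Draw two outcomes independently given $G$. Let $(f,\tau)$ belong to the first and $t'$ to the second. We distinguish two cases.

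*Case 1: $t'$ jumps in the child containing $\tau$.*

The pair $(t',G)$ determines the set of children in which $t'$ jumps. By Lemma 3, its expected size is at most $2Q$. Given $(t',G)$, each unlikely child contains $\tau$ with probability at most $\theta$. So this case contributes at most $2Q\theta$.

*Case 2: $t'$ does not jump in the child containing $\tau$.*

Fix a window $W$ within a child $I_j$. For $e\in A_{I_j}$, let $B_j(e)$ be the set of concepts that violate $e$, violate no example on the list of $I_j$, and do not jump in $I_j$. This set is determined by $G_j$. By the definition of $A_{I_j}$,

$$\Pr(t\in B_j(e)\mid G_j)\le m\,\lambda_{I_j}(B_j(e))\le m^{-3}.\tag{2}$$

The target $t'$ is consistent with every list in $G$. Hence, if $\tau\in W$ and $f=e$, a conflict in this case requires $t'\in B_j(e)$.

Put $\mu(e)=\Pr(f=e\mid\tau\in W,G_j)$, with $\mu=0$ if the condition has probability zero. On $E_\ell$ the example $f$ does not jump. So, given $G$, the first outcome lies in $E_\ell$ and has $\tau\in W$ and $f=e$ with probability at most $m\mu(e)$. The contribution of $W$ is therefore at most

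$$\mathbb E\sum_{e\in A_{I_j}}m\,\mu(e)\Pr(t\in B_j(e)\mid G)
=\mathbb E\sum_{e\in A_{I_j}}m\,\mu(e)\Pr(t\in B_j(e)\mid G_j)\le m^{-2}.$$

The equality holds because $\mu$, $A_{I_j}$ and $B_j(e)$ are determined by $G_j$. The inequality is (2). Summing over at most $m$ windows gives $1/m$. Averaging over $I$ proves Claim 3.

Since $1/m\le\theta\le n^{-1/(KQ^2)}$, property (b) follows with $\nu=1/(2KQ^2)$. ∎

### 3.4 A sketch for several claims

To build a tree, we need one conditioning variable for each claim, and these variables must be nested. The notes serve this purpose.

A *chain* consists of an event $E$ and variables $H_0,\dots,H_r$, where $H_0$ is constant and each $H_i$ determines $H_{i-1}$.

**Lemma 6.** *For all $r\ge0$ and $\varepsilon>0$ there are $c\in\mathbb N$ and $\nu>0$ such that the following holds for large $n$. Let a target, a consistent stream, and claims $(f_1,\tau_1),\dots,(f_r,\tau_r)$ with $\tau_1\le\dots\le\tau_r$ be jointly distributed. Then there are a sketch with $n^\varepsilon$ bits and at most $c$ chains such that:*

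(a) *The probability that all claims are admitted, but the event of no chain occurs, is at most $\varepsilon$.*

(b) *Each chain satisfies $\mathrm{conf}(E,f_i\mid H_i)\le n^{-\nu}$ for $1\le i\le r$.*

(c) *For each chain, on $E$ the variable $H_r$ lies in a set of at most $n^\varepsilon$ values determined by the final state.*

*Proof.* We use induction on $r$. For $r=0$, take the sketch that admits everything and the sure event.

Let $r\ge1$. Take $L$, $\nu_0$ and the maps $T_\ell$ from Lemma 5 for $\varepsilon/2$. Put $\varepsilon'=\min\{\nu_0/2,\varepsilon/(4L)\}$.

To *cut* a stream at $u$ means to replace all letters after time $u$ by blanks. For each $\ell$, apply the induction hypothesis with $\varepsilon'$ to the first $r-1$ claims and the stream cut at $T_\ell(\tau_r)$. This gives a sketch $\mathcal S_\ell$ and chains on the given probability space. Let $O_\ell$ be the final state of $\mathcal S_\ell$ on this cut stream.

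Run $\mathcal S_1,\dots,\mathcal S_L$ on the uncut stream, and let the note $d_u$ consist of their states at time $u$. From $(u,d_u)$ one can compute their final states on the stream cut at $u$. Apply Lemma 5 to these notes and the claim $(f_r,\tau_r)$. This gives a sketch $\mathcal S$, events $E_\ell$ and variables $R_\ell$. Note that $R_\ell$ determines $O_\ell$.

The new sketch runs all these sketches together. It uses at most $(n^{\varepsilon/2}+1)Ln^{\varepsilon'}\le n^\varepsilon$ bits. It admits $(e,u')$ if $\mathcal S$ does and if, for every retained note $d_u$ with $u\ge u'$, every $\mathcal S_\ell$ admits $(e,u')$ on the stream cut at $u$. All true claims are admitted.

For each $\ell$ and each chain $(E;H_0,\dots,H_{r-1})$ of $\mathcal S_\ell$, form the chain

$$\big(E\cap E_\ell;\ H_0,\dots,H_{r-1},\ H_r\big),\qquad H_r=(R_\ell,H_{r-1}).$$

For (a), suppose all claims are admitted. Apart from an event of probability $\varepsilon/2$, some $E_\ell$ occurs. Then the note at time $T_\ell(\tau_r)\ge\tau_r$ is retained, so $O_\ell$ admits the first $r-1$ claims. Apart from $L$ further events of probability at most $\varepsilon'$ each, the event of some chain of $\mathcal S_\ell$ occurs too. The total exceptional probability is at most $\varepsilon$.

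For (b), only $i=r$ is new. Since $R_\ell$ determines $O_\ell$, the variable $H_{r-1}$ takes at most $n^{\varepsilon'}$ values on $E$ for each value of $R_\ell$. Lemma 4(a) gives

$$\mathrm{conf}(E\cap E_\ell,f_r\mid H_r)\le n^{(\varepsilon'-\nu_0)/2}\le n^{-\nu_0/4}.$$

For (c), on $E\cap E_\ell$ the final state leaves at most $n^{\varepsilon/2}$ values for $R_\ell$. Each of them leaves at most $n^{\varepsilon'}$ values for $H_{r-1}$. ∎

*Proof of Proposition 2.* We may assume $\varepsilon\le1/4$. Apply Lemma 6 to the claims of the alternation, so that $f_i=(x,y_i)$. Denote its constants by $c$ and $\nu_1$, and put $\nu=\nu_1/(5r)$ and $b=\lceil n^\nu\rceil$.

Suppose the sketch admits the alternation with probability greater than $1/2$. Then some chain has $\Pr(E)\ge1/(4c)$. Shrink $E$ so that $y_1$ is constant on it and $\Pr(E)\ge1/(8c)$. From now on we sample from $\Pr(\cdot\mid E)$.

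Label the complete $b$-ary tree of depth $r$ at random. The root receives a value of $H_1$. For $i<r$, the children of a node carrying a value of $H_i$ receive independent values of $H_{i+1}$, conditioned on that value. The children of a node carrying a value of $H_r$ are leaves. They receive independent pairs $(t,x)$, conditioned on that value. Write $(t_v,x_v)$ for the pair at the leaf $v$.

Let $\mathrm{lcp}(v,w)=i<r$. Because the variables of the chain are nested, the pairs at $v$ and $w$ are distributed as two copies that are independent given $H_{i+1}$. Lemma 4(b) gives

$$\Pr\big(t_v(x_w)\ne y_{i+1}\big)\le8c\,n^{-\nu_1/2}.$$

For large $n$ we have $b^{2r}\cdot8c\,n^{-\nu_1/2}<1$. So some labelling satisfies $t_v(x_w)\equiv y_1+\mathrm{lcp}(v,w)$ for all $v\ne w$. Since the alternation is misleading, also $t_v(x_v)=1-y_r\equiv y_1+r$. This is an alternating tree of depth $r$ and width $b$, a contradiction. ∎

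## 4 Learning in the presence of wide trees

We begin with a lemma for hiding one block among decoys.

**Lemma 7.** *Let $I,\Omega$ be finite nonempty sets, let $\bot\notin\Omega$, and let $1\le q\le|I|$. Choose uniformly a $q$-element set $U\subseteq I$, an element $p\in U$, and $W_p\in\Omega$. Put $W_j=\bot$ for the other $j\in U$. For $j\notin U$, independently let $W_j$ be $\bot$ with probability $1/2$ and uniform in $\Omega$ otherwise.*

*Let $\sigma$ be a randomized function of $(W_j)_{j\in I}$ with at most $2^s$ values. Then the law of $(U,\sigma,p,W_p)$ is within $\sqrt{2s/(|I|-q+1)}$ of a law under which $(p,W_p)$ is uniform on $U\times\Omega$ given $(U,\sigma)$.*

*Proof.* Condition on $U'=U\setminus\{p\}$, so that $p$ is uniform in $J=I\setminus U'$. In an auxiliary experiment, let $W_j=\bot$ on $U'$. Let all $W_j$ with $j\in J$ be independent, each equal to $\bot$ with probability $1/2$ and uniform in $\Omega$ otherwise. Let $P$ be the law of $\sigma$ in this experiment, and $P_{j,w}$ its law given $W_j=w$.

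The mutual informations between $\sigma$ and the $W_j$, $j\in J$, sum to at most $s$. By Pinsker's inequality and concavity, for uniform $p\in J$ and $w\in\Omega$,

$$\tfrac12\,\mathbb E\,\mathrm{dist}(P_{p,\bot},P)+\tfrac12\,\mathbb E\,\mathrm{dist}(P_{p,w},P)\le\sqrt{s/(2|J|)} .$$

Thus $\mathbb E\,\mathrm{dist}(P_{p,w},P_{p,\bot})\le\sqrt{2s/|J|}$. In the original experiment, $\sigma$ has law $P_{p,w}$ given $U'$, $p$ and $W_p=w$. The law $P_{p,\bot}$ depends only on $U$. ∎

**Theorem 8.** *Let $b\ge2$ be even. Let $r=k+1$ for arbitrary presentations and $r=2k$ for cyclic ones. Suppose $\mathcal C$ has an alternating tree of depth $r$ and width $2b$. Then there is a set $Y$ of at most $2b^r$ points with the following property. A learner needs at least $b/(576r^3)$ bits if it fits, with probability at least $2/3$, every data set over $Y$ from every $k$-fold presentation of the respective kind and of length at most $8r^2b^r$.*

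*Proof.* By symmetry, let the root label be 0. Use only $b$ letters in the first $r-1$ coordinates, and identify the alphabet of the last coordinate with $[b]\times\{0,1\}$. The leaves are now words of length $r+1$ in $\Lambda=[b]^r\times\{0,1\}$. Rename the points, but not the concepts, by flipping the last bit. Then

$$c_v(x_w)\equiv\mathrm{lcp}(v,w)\pmod2\qquad(v,w\in\Lambda).$$

Indeed, if $v$ and $w$ differ only in the last bit, the value is $r\bmod 2$. If $v=w$, it is $r-1\equiv r+1$. The other values are unchanged.

Let $Y$ consist of these points. A point $x_w$ is *below* $v$ if $v$ is a prefix of $w$. Choose a leaf $a=(a_1,\dots,a_r,\beta)$ uniformly, and let the data set be all of $Y$, labelled by $c_a$. Given $a_1,\dots,a_r$, a hypothesis that fits the data reveals $\beta$. Let the learner have $s$ bits.

*Case 1: arbitrary presentations.*

We use $2r$ *rounds*. Rounds $2i-1$ and $2i$ each show all examples with label $(i-1)\bmod2$. Epoch $j$ consists of rounds $2j$ and $2j+1$, except that round 1 is added to the first epoch and round $2r$ to the last.

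Fix $i$, and put $v=a_1\cdots a_{i-1}$, $y=(i-1)\bmod2$ and $\Omega=[b]^{r-i}\times\{0,1\}$. A round starts with a set $I\ni a_i$ and uniformly selects a $q$-element subset $U\ni a_i$. In round $2i-1$, take $I=[b]$ and $q=b/2$. In round $2i$, take for $I$ the set just selected, and $q=1$.

Put $p=a_i$, let $W_p\in\Omega$ be the remainder of $a$, and generate the other $W_j$ as in Lemma 7. The round shows the following points, all with label $y$.

(A) For each $j\in I$ in turn: all points below $vj$ if $W_j=\bot$, and otherwise those points below $vj$ at which $c_{vjW_j}$ equals $y$.

(B) All points below $vj$ for $j\in[b]\setminus U$, and all points not below $v$ whose label is $y$.

For $j\ne a_i$, every point below $vj$ has label $y$. Hence the round shows exactly the examples with label $y$. Its length is at most $4b^r$. Part (B) depends only on $v$ and $U$.

Call a law *ideal* if $(a_i,W_p)$ is uniform on $I\times\Omega$ given $v$, $I$ and the learner's state. The initial law is ideal. Starting from an ideal law, apply Lemma 7 to the state after (A). Since $|I|-q+1\ge b/2$, the law after the round is within $2\sqrt{s/b}$ of an ideal law with $U$ in place of $I$. When $U=\{a_i\}$, this is an ideal law for the next value of $i$.

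Applying the same random transition to two laws cannot increase their distance, so the errors add up. The final law is thus within $4r\sqrt{s/b}$ of one in which $\beta$ is uniform given $a_1,\dots,a_r$ and the state. Success with probability $2/3$ requires $s\ge b/(576r^2)$.

*Case 2: cyclic presentations.*

Give each inner node $v$ of the tree $\Lambda$ an independent uniform *pointer* to one of its children. Let $a(v)$ be the leaf reached from $v$ by following pointers, and let $a=a(\text{root})$.

For $|v|\le r$ we define a sequence $S_y(v)$ whose terms are exactly the points below $v$ at which $c_{a(v)}$ equals $y$. Let $v$ point to $vp$.

- If $|v|=r$, there is one such point, and it forms $S_y(v)$.
- If $|v|<r$ and $|v|\not\equiv y$, put $S_y(v)=S_y(vp)$.
- If $|v|<r$ and $|v|\equiv y$, take $S_y(v1)\cdots S_y(vb)$, followed by all points below the children $vj$ with $j\ne p$.

Every epoch consists of two rounds: $S_0(\text{root})$ with label 0, then $S_1(\text{root})$ with label 1. Each $x_w$ is listed at most $r+1$ times per epoch. There are $r=2k$ rounds in all. Let $\sigma_h$ be the state after round $h$, and $\sigma_0$ the initial state.

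The length of $S_y(v)$ depends only on $y$ and $|v|$. We fix the learner's coins, allowing its transitions to depend on the time.

Let $v_i$ be the prefix of $a$ of length $i$. Write $W(v)$ for the pointers in the subtree rooted at $v$. Let $L_i$ consist of the pointers in the subtrees of the left siblings of $v_1,\dots,v_i$. Put

$$\Gamma_i=(v_i,L_i,\sigma_1,\dots,\sigma_i).$$

We show by induction that $(\Gamma_i,W(v_i))$ is within $i\sqrt{ks/b}$ of a law under which $W(v_i)$ is uniform and independent of $\Gamma_i$. This is clear for $i=0$.

Let $i<r$. For $z\in\{0,1\}$, let $Z_z$ consist of the pointers in the subtrees of the right siblings of those $v_j$ with $j\le i$ and $j-1\equiv z$. Given $v_i$, the variables $L_i$, $Z_0$, $Z_1$ and $W(v_i)$ are independent and uniform. Moreover,

$$S_z(\text{root})=P_z\,S_z(v_i)\,P'_z,$$

where $P_z$ depends only on $(v_i,L_i)$ and $P'_z$ only on $(v_i,Z_z)$. Their lengths depend only on $v_i$.

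Put $y=i\bmod2$, $v_{i+1}=v_ip$ and $W_j=W(v_ij)$. Consider the rounds $h\le i+1$ with label $y$; round $i+1$ is among them. Let $\mu_h$ be the state in round $h$ just after $P_yS_y(v_i1)\cdots S_y(v_ib)$. The tuple $\mu$ of these states has at most $ks$ bits and is a function of $(\Gamma_i,W_1,\dots,W_b)$. For these rounds,

$$\sigma_h=F_h(v_i,p,\mu_h,Z_y)\tag{3}$$

with fixed functions $F_h$.

Condition on $\Gamma_i$ and $W(v_i)$. The rounds with label $1-y$ then constrain only $Z_{1-y}$. Hence $Z_y$ is uniform among the solutions of (3) for the rounds $h\le i$ with label $y$. It follows that the conditional law of $\sigma_{i+1}$ depends only on $(\Gamma_i,p,\mu)$. So $\Gamma_{i+1}$ arises by a fixed random transition from

$$\Xi=(\Gamma_i,\ p,\ W_1,\dots,W_{p-1},\ \mu),$$

independently of $W_p$ given $\Xi$. Extend this transition arbitrarily to values of probability zero.

Now replace the law of $(\Gamma_i,W(v_i))$ by the nearby law given by the induction hypothesis. Under it, $p$ is uniform and independent of $(\Gamma_i,W_1,\dots,W_b,\mu)$. By the chain rule, the mutual information between $W_p$ and $\Xi$ is

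$$\frac1b\sum_{j=1}^b \mathrm I(W_j;\mu\mid\Gamma_i,W_1,\dots,W_{j-1})\le\frac{ks}b .$$

Pinsker's inequality completes the induction, since $W_p=W(v_{i+1})$.

For $i=r$, the variable $W(v_r)$ is the bit $\beta$. The success probability is thus at most $1/2+r\sqrt{ks/b}$. This gives $s\ge b/(18r^3)$. ∎

## 5 The number of epochs a class requires

Combining the two bounds yields the characterization.

**Theorem 9.** *Let $\mathcal C$ be any binary concept class and let $k\ge1$.*

(a) *If $\mathrm{alt}(\mathcal C)\le k$, then $\mathrm{mem}_k(\mathcal C,n)\le n^{o(1)}$. Otherwise $\mathrm{mem}_k(\mathcal C,n)=\Omega_k(n^{1/(k+1)})$.*

(b) *If $\mathrm{alt}(\mathcal C)\le2k-1$, then $\mathrm{mem}^{\mathrm{cyc}}_k(\mathcal C,n)\le n^{o(1)}$. Otherwise $\mathrm{mem}^{\mathrm{cyc}}_k(\mathcal C,n)=\Omega_k(n^{1/(2k)})$.*

*Proof.* Let $r=k+1$ in (a) and $r=2k$ in (b). If $\mathrm{alt}(\mathcal C)\ge r$, apply Theorem 8 with the largest even $b$ satisfying $8r^2b^r\le n$.

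Otherwise, for some $b$, there is no tree of depth $r$ and width $b$. Then $\mathcal C$ shatters no set of size $d=b^r$, since such a set would carry a tree. By Sauer's lemma [12], the restriction of $\mathcal C$ to at most $n$ points has at most $\sum_{i<d}\binom ni\le n^d$ concepts, for $n\ge2$. Given $\varepsilon>0$, apply Theorem 1 to this restriction, with $n^d$ in place of $n$ and $\varepsilon/d$ in place of $\varepsilon$. ∎

The criterion also applies when the class varies with $n$.

**Corollary 10.** *Fix $k$, and let $\mathcal C_n$ have at most $n$ points and $n$ concepts. Then $\mathrm{mem}_k(\mathcal C_n,n)\le n^{o(1)}$ if and only if the largest width of an alternating tree of depth $k+1$ in $\mathcal C_n$ is at most $n^{o(1)}$. The same holds for cyclic presentations and depth $2k$.*

*Proof.* One direction is Theorem 1. For the other, let $r$ be the depth in question, and suppose the width is at least $n^\alpha$ for some $\alpha>0$ and infinitely many $n$. Apply Theorem 8 to subtrees of width $\Theta(n^{\min\{\alpha,1/(2r)\}})$. ∎

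We illustrate the criterion with two classes of infinite Littlestone dimension.

**Corollary 11.** *For unions of at most $q\ge1$ real intervals, the least number of epochs that permits subpolynomial memory is $q$. For cyclic presentations it is $\lfloor q/2\rfloor+1$. For half-planes, no fixed number of epochs suffices.*

*Proof.* Place the leaves of $[b]^q$ on the line in lexicographic order. With root label 0, each concept of the tree is a union of at most $q$ intervals. Hence $\mathrm{alt}\ge q$.

Conversely, consider a tree on the line with depth $r$, width 3 and root label $y$. We claim that one of its concepts takes the alternating values $y,1-y,\dots,y$ on $2r+1$ increasing points of the tree. This is trivial for $r=0$. For $r>0$, induction gives a sequence of $2r-1$ points in each of the three branches, beginning and ending with value $1-y$. One of the three sequences contains neither the leftmost nor the rightmost of all their points. Its concept equals $y$ at these two points, which proves the claim. A union of $q$ intervals changes value at most $2q$ times, so $\mathrm{alt}=q$.

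For half-planes we use a recursive construction of the kind found in [7]. Take a tree whose concepts label the points above nonvertical lines by 1, with no point on a line. For small $\delta$, the map $(x_1,x_2)\mapsto(\delta x_1,\delta^2x_2)$ moves its points close to the origin and its lines close to the horizontal axis. Shear and translate $b$ copies onto $b$ tangents of the parabola $x_2=x_1^2$, at the points of tangency. Each copy's points then lie above all lines of the other copies. If the original root label was 0, this is a tree of depth one greater. A vertical reflection exchanges the labels, so the step can be repeated. Thus $\mathrm{alt}=\infty$. ∎

Finally, we return to two requirements of [9]: the state should converge, and the initial state should be arbitrary.

**Corollary 12.** *Under the assumptions of Theorem 1*(a)*, some learner with $O(n^\varepsilon)$ bits has the following property. Start it in any state, on any infinite sequence of epochs of a data set, each of length at most $n/k$. With probability at least $1-1/n$, its state does not change after epoch $2k+1$, and its hypothesis then fits the data set.*

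*Proof.* Run the learner of Theorem 1 for $k$ epochs, using a bounded epoch counter, and then freeze its state. If the frozen hypothesis violates an example, start a fresh run at the end of that epoch. From any initial state, the learner is frozen within $k$ epochs unless it has already started a fresh run. A frozen hypothesis that does not fit is detected within one more epoch. A fresh run takes $k$ epochs and succeeds with probability at least $1-1/n$. ∎

## 6 Conclusions

Lange and Grieser traced the weakness of iterative learners to examples that arrive before their relevance can be recognized. At the scale of polynomial memory, this difficulty has a single combinatorial form, a wide hierarchy of exceptions. Each epoch pays for one level of the hierarchy. If the order of the data is fixed, each epoch after the first pays for two. This holds for every binary class, and for data sets whose points and order are chosen by an adversary.

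The learners of Theorem 1 come from a minimax argument, and we give no bound on their running time. We do not know whether deterministic learners obey the same characterization, or whether the announcement of epoch ends can be dispensed with. It is also open whether the bound $n^{o(1)}$ in Theorem 9 can always be replaced by a power of $\log n$.
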